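# Sharp error bounds for learning cross-layer dependence in multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the Euclidean error of the maximum likelihood estimator in the separable multilayer network models of Li and Stewart. With $n$ activated dyads and Fisher information $I$ per dyad, it has size $\sqrt{\operatorname{tr}(I^{-1})/n}$. We prove this under a subset of their assumptions, together with a local minimax lower bound having the same constant. Neither result requires $I$ to be well conditioned. For $K$ weakly dependent layers with interactions of fixed order $H$, we show that the estimator is consistent and efficient as soon as $n/K^H\to\infty$, and that no estimator is uniformly consistent in mean square otherwise. On this class the earlier bound requires $n/K^{4H-3}\to\infty$.

## 1. Introduction

Multilayer networks record several kinds of relation among the same actors, and a basic question is how a tie of one kind affects ties of other kinds. Li and Stewart [13] introduced separable models for this purpose. Each of the $n$ connected pairs of nodes carries an independent draw from a binary Markov random field on the $K$ layers, with interactions up to order $H$ and $p$ parameters.

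Their main theorem bounds the error of the maximum likelihood estimator (MLE) by
$$
\|\hat\theta-\theta^\star\|_2\le C\sqrt{\kappa\delta},\qquad \delta=\frac{p}{\lambda n},\qquad \kappa=\frac{\lambda_{\max}(I)}{\lambda}. \tag{1}
$$
Here $I$ is the information at $\theta^\star$, and $\lambda$ is the smallest eigenvalue of the information over a neighborhood of $\theta^\star$. They show that (1) is minimax optimal when the condition number is bounded near $\theta^\star$. However, even at $\theta^\star=0$, $\kappa$ is at least of order $K^{2H-2}$ (Proposition 1).

The closest earlier work falls into three groups:

1. **Bounds through extreme eigenvalues** [13, 17]. These leave a gap between upper and lower bounds that grows with $\kappa$.
2. **Expansions through smoothness.** Portnoy [15] and Spokoiny [16] linearize the MLE with a remainder of order $p/n$ in the Fisher norm, assuming bounds on third derivatives throughout a neighborhood. Arguments based on boundedness or self-concordance need $n$ at least of order $p^2$, unless tail conditions are added on a neighborhood [3, 14].
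3. **Results for Markov random fields.** These include total variation rates [6, 7], pseudolikelihood estimation of Ising interaction matrices [5], and inversion of the moment map at high temperature on graphs of bounded degree [12].

Our contributions are:

1. An expansion of the MLE for arbitrary $\theta^\star$, with no smoothness assumption. It replaces (1) by $\sqrt{\operatorname{tr}(I^{-1})/n}+\delta$, which is smaller by a factor of order at least $\sqrt\kappa$. It also relaxes the condition $\kappa\delta\to0$ of [13] to $\delta\log(e\kappa)\to0$.
2. A local minimax lower bound that matches the leading term, constant included.
3. For weakly dependent layers, an expansion with remainder $O(p/n)$, valid for $n\ge Cp$. It yields the exact asymptotic minimax risk and the optimal sample size.

Section 2 describes the model. Section 3 contains the general upper and lower bounds, Section 4 treats weakly dependent layers, and Section 5 discusses limitations. Proofs are in the supplement.

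## 2. Models of cross-layer dependence

### 2.1. Separable models

Let $1\le H<K$, let $\mathcal S$ be the family of sets $S\subseteq\{1,\dots,K\}$ with $1\le|S|\le H$, and let $p=|\mathcal S|$. Write $x^S=\prod_{i\in S}x_i$ and $s(x)=(x^S)_{S\in\mathcal S}$. We identify $f\in\mathbb C^p$ with the polynomial $f(x)=\sum_Sf_Sx^S$.

In the model of [13], a basis network $Y$ is drawn from a law that does not involve $\theta$. Dyads that are not edges of $Y$ are empty in all layers. Given $Y$, the $n=\|Y\|_1$ activated dyads carry independent vectors $X_1,\dots,X_n$ with law
$$
P_\theta(x)\propto e^{\theta(x)},\qquad x\in\{0,1\}^K\setminus\{0\},\quad\theta\in\mathbb R^p .
$$
The only affine relation among multilinear monomials on this support is $\prod_i(1-x_i)=0$. The family is therefore minimal for $H<K$, whereas its information is singular for $H=K$.

Put $m(\theta)=P_\theta s$, $I(\theta)=\operatorname{Cov}_\theta(s)$ and $\hat m=n^{-1}\sum_as(X_a)$. The MLE is the unique solution of $m(\hat\theta)=\hat m$, when there is one. We write $P,m,I$ for the values at the data-generating parameter $\theta^\star$.

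All results are conditional on $Y$, so they hold for any basis network. Under Assumption 1 of [13], $\operatorname{Var}\|Y\|_1\le C\,\mathbb E\|Y\|_1$. Chebyshev's inequality then lets one replace $n$ by $\mathbb E\|Y\|_1$, in terms of which (1) was stated.

### 2.2. Example: weakly dependent layers

Define
$$
\|f\|_{\sup}=\max_{x\in\{0,1\}^K}|f(x)|,\qquad \|f\|_{\rm lip}=\max_{x\in\{0,1\}^K}\|\nabla f(x)\|_2 .
$$
The conditional log-odds of layer $i$, given that some other layer is present, is $\partial_i\theta(x)$. Thus $\|\cdot\|_{\rm lip}$ controls all conditional log-odds at once.

Let $\Theta=\Theta(b,\alpha)$ be the compact convex set of real parameters $\theta^0+f$ with
$$
\max_i|\theta^0_{\{i\}}|\le b,\qquad \max_i\sum_{S\ni i,\ |S|\ge2}|\theta^0_S|\le\alpha,\qquad\|f\|_{\rm lip}\le\alpha .
$$
The condition on $\theta^0$ is of Dobrushin type. The term $f$ makes further room for dense interactions of varying signs.

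Whenever $\Theta$ appears, $H$ and $b$ are fixed, $\alpha>0$ is a sufficiently small constant, and $K\ge K_0$. The constants $\alpha,K_0,c,C$ then depend only on $H$ and $b$, and $p\asymp K^H$.

Define the leverage kernel and the maximal leverage by
$$
\mathsf k(x,y)=(s(x)-m)^\top I^{-1}(s(y)-m),\qquad\beta=\max_x\mathsf k(x,x).
$$

**Proposition 1.** *For $\theta^\star\in\Theta$,*
$$
\lambda_{\max}(I)\ge cK^{H-1},\qquad\lambda_{\min}(I)\le CK^{1-H},\qquad cp\le\operatorname{tr}(I^{-1})\le Cp,\qquad\beta\le Cp .
$$

On $\Theta$, the bound (1) therefore exceeds $\sqrt{\operatorname{tr}(I^{-1})/n}$ by a factor of order at least $K^{3(H-1)/2}$.

## 3. Estimation under general cross-layer dependence

Fix $\epsilon\in(0,1]$, let $\lambda=\inf_{\|\theta-\theta^\star\|_2\le\epsilon}\lambda_{\min}(I(\theta))$, and define $\delta,\kappa$ as in (1). Put
$$
g=I^{-1}(\hat m-m),\qquad\tau=\mathbb E\|g\|_2^2=\frac{\operatorname{tr}(I^{-1})}{n}.
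$$
Then $\delta/\kappa\le\tau\le\delta$. Also $\beta/n\le\delta$, because $\|s(x)-m\|_2^2\le p$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $K$, $H$ and $\theta^\star$. If $t\ge1$ and $\delta(t+\log\kappa)\le c\epsilon^2$, then with probability at least $1-3e^{-t}$ the MLE exists and*
$$
\|\hat\theta-\theta^\star-g\|_2\le Ct\delta,\qquad
\|\hat\theta-\theta^\star\|_2\le\sqrt{\frac{\operatorname{tr}(I^{-1})}{n}}+3\sqrt{\frac t{\lambda n}}+Ct\delta .
$$

The largest eigenvalue has left the error bound and enters the sample size only through a logarithm. The restriction $p^2\le\lambda_{\max}(I)\,n$, which is Assumption 2 of [13], is not needed. The choice $t=\log(3n)$ gives a smaller failure probability than in [13], at the cost of logarithms in the terms containing $t$.

**Corollary 1.** *If $\delta\log(e\kappa)\to0$, then $\|\hat\theta-\theta^\star\|_2=O_{\mathbb P}(\sqrt\tau+\delta)=O_{\mathbb P}(\sqrt\delta)$. If $\kappa\delta\to0$, which is Assumption 3 of [13], then $\|\hat\theta-\theta^\star-g\|_2=o_{\mathbb P}(\sqrt\tau)$.*

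We next show that the leading term cannot be improved.

**Theorem 2.** *For every $\theta^\star$, every $M>0$ and every estimator $\tilde\theta$,*
$$
\sup_{\|\theta-\theta^\star\|_2^2\le M\tau}\mathbb E_\theta\|\tilde\theta-\theta\|_2^2\ \ge\ \frac{\tau}{e^{M\beta/(2n)}+\pi^2/M}.
$$

For $\delta\le1$ and $M=\delta^{-1/2}$, the right side is at least $(1-C\sqrt\delta)\tau$, and the ball has radius at most $\delta^{1/4}$.

## 4. Optimal sample size under weak cross-layer dependence

On $\Theta$, the remainder $\delta$ in Theorem 1 is inflated by the small eigenvalues of $I$. The next theorem removes this inflation.

**Theorem 3.** *Let $\theta^\star\in\Theta$ and $t>0$, and suppose that $r_t:=(1+t/K)\,p/n\le c$. With probability at least $1-e^{-t}$, the MLE exists and*
$$
\|\hat\theta-\theta^\star\|_2+\|\hat\theta-\theta^\star\|_{\rm lip}\le C\sqrt{r_t},
$$
$$
\|\hat\theta-\theta^\star-g\|_2+\|\hat\theta-\theta^\star-g\|_{\sup}\le Cr_t .
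$$

The MLE fails to exist with positive probability, so a statement about risk needs a convention. Let $\check\theta$ be the Euclidean projection of $\hat\theta$ on $\Theta$, and let $\check\theta=0$ if there is no MLE. Define
$$
\mathcal R=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\tilde\theta-\theta\|_2^2,\qquad
\bar\tau=\max_{\theta\in\Theta}\frac{\operatorname{tr}(I(\theta)^{-1})}{n}\asymp\frac pn .
$$

**Corollary 2.** *If $n/p\to\infty$, then*
$$
\mathcal R=(1+o(1))\,\bar\tau,\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\|\check\theta-\theta\|_2^2=(1+o(1))\,\bar\tau .
$$
*If $n/p$ stays bounded, then $\mathcal R$ stays bounded away from zero.*

For comparison, suppose that the smoothness conditions of [15, 16] held on $\Theta$ with dimension-free constants. Their remainder $p/n$ in the Fisher norm would give the Euclidean bound $\lambda_{\min}(I)^{-1/2}p/n$. By Proposition 1, the earlier bounds then need at least the following sample sizes.

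| Result | Euclidean consistency | Exact leading term |
|---|---|---|
| Li and Stewart [13] | $n\gg K^{4H-3}$ | not obtained |
| Fisher-norm expansions [15, 16] | $n\gg K^{(3H-1)/2}$ | $n\gg K^{2H-1}$ |
| Theorem 3 | $n\gg K^H$ | $n\gg K^H$ |

With pairwise interactions and a dense basis network on $N$ nodes, the admissible number of layers rises from $o(N^{2/5})$ in [13] to the optimal $o(N)$.

## 5. Discussion

The error of the MLE is governed by the trace of the inverse information rather than by its extreme eigenvalues. The proofs of Theorems 1 and 2 use only that the sufficient statistic lies in $[0,1]^p$, so they apply to other exponential families. Theorem 3 uses the polynomial structure and requires fixed $H$ and small $\alpha$. We do not know whether $n\gg p$ suffices under strong dependence.

# Supplement

## Appendix A. Proof of Theorem 1 and Corollary 1

We construct a distribution whose moments almost equal $\hat m$. By duality, it certifies that $\theta^\star+g$ almost maximizes the likelihood. Below, $P$ integrates over $x$ and $\mathbb E$ over the data. Put
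$$
\gamma(x)=\langle g,s(x)-m\rangle=\frac1n\sum_a\mathsf k(x,X_a),
$$
$$
\gamma_1=\operatorname{sign}(\gamma)\,(|\gamma|-\tfrac12)_+,\qquad D=P[\gamma^4e^{3|\gamma|}].
$$

**Step 1: three events.** Let $v(x)=\mathsf k(x,x)/n$, so that $v\le\delta$ and $Pv=p/n=\lambda\delta$. For fixed $x$, $\gamma(x)$ is a sum of independent centered variables with total variance $v(x)$, each bounded by $\sqrt{v(x)\delta}\le\delta$. Bernstein's inequality gives, for $2\le j\le1/\delta$ and $|\sigma|\le1/\delta$,
$$
(\mathbb E|\gamma(x)|^j)^{1/j}\le C\sqrt{jv(x)},\qquad\mathbb Ee^{\sigma\gamma(x)}\le e^{\sigma^2\delta}.
$$
In particular, $\mathbb P(|\gamma(x)|>1/2)\le2e^{-1/(16\delta)}$. The Minkowski and Cauchy–Schwarz inequalities yield
$$
(\mathbb ED^t)^{1/t}\le P\big[(\mathbb E|\gamma|^{8t})^{1/(2t)}(\mathbb Ee^{6t|\gamma|})^{1/(2t)}\big]\le Ct^2Pv^2\le Ct^2\lambda\delta^2
$$
and $\mathbb EP\gamma_1^2\le C\lambda\delta e^{-1/(32\delta)}$. We may assume $t+\log\kappa\le1/(64\delta)$. By Markov's inequality, with probability at least $1-2e^{-t}$,
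$$
D\le Ct^2\lambda\delta^2\le1,\qquad\kappa P\gamma_1^2\le C\lambda\delta e^{-1/(64\delta)}\le C\lambda\delta^2. \tag{2}
$$
Here we used $\lambda\le1/4$, which holds because the diagonal entries of $I$ are at most $1/4$.

Bousquet's inequality [4] concerns a supremum $Z$ of sums of i.i.d. centered terms, bounded by $b_0$ and with total variance at most $v_0$. It states that, with probability at least $1-e^{-t}$,
$$
Z\le\mathbb EZ+\sqrt{2t(v_0+2b_0\mathbb EZ)}+b_0t/3 .
$$
Take $Z=\|g\|_2$, $v_0=1/(\lambda n)$ and $b_0=\sqrt p/(\lambda n)$. Since $\mathbb EZ\le\sqrt\tau$ and $b_0\sqrt\tau\le\delta/\sqrt{\lambda n}$, we get
$$
\|g\|_2\le\sqrt\tau+3\sqrt{t/(\lambda n)}+2t\delta\le\epsilon/2. \tag{3}
$$
Assume (2) and (3) from now on.

**Step 2: the certificate.** Let $q=1+\gamma-\gamma_1+P\gamma_1$. Since $|\gamma-\gamma_1|\le1/2$ and $P\gamma=0$, this is a probability density with respect to $P$. The density of $P_{\theta^\star+g}$ is $\tilde q=e^\gamma/Pe^\gamma$.

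The bounds $|e^\gamma-1-\gamma|\le\gamma^2e^{|\gamma|}/2$ and $|\gamma_1|\le\gamma^2/2$ give
$$
1\le Pe^\gamma\le1+\sqrt D/2,\qquad|q-\tilde q|\le e^{|\gamma|}(\gamma^2+\sqrt D).
$$
As $Pe^{3|\gamma|}\le e^3+D$, it follows that
$$
P[q\log(q/\tilde q)]\le P[(q-\tilde q)^2/\tilde q]\le3P[e^{3|\gamma|}(\gamma^4+D)]\le CD. \tag{4}
$$

**Step 3: conclusion.** Let $\ell$ be the log-likelihood divided by $n$. Let $\theta^\star+g+u$ maximize $\ell$ on the closed $\epsilon$-ball around $\theta^\star$, and put $w=\langle u,s-m\rangle$. Then
$$
\langle u,\hat m-m\rangle=P[\gamma w]=P[qw]+P[\gamma_1w].
$$
Jensen's inequality gives $P[qw]-\log P[\tilde qe^w]\le P[q\log(q/\tilde q)]$. By strong concavity on the ball and (4),
$$
\begin{aligned}
\tfrac\lambda2\|u\|_2^2&\le\ell(\theta^\star+g+u)-\ell(\theta^\star+g)\\
&=P[qw]-\log P[\tilde qe^w]+P[\gamma_1w]\\
&\le CD+\sqrt{\kappa\lambda P\gamma_1^2}\,\|u\|_2 .
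\end{aligned}
$$
Now (2) gives $\|u\|_2\le Ct\delta<\epsilon/2$. The maximizer is interior, so by concavity it is the MLE. Together with (3), this proves Theorem 1.

Corollary 1 follows by taking $t$ large and fixed, since $\mathbb E\|g\|_2^2=\tau$ and $\delta^2/\tau\le\kappa\delta$. ∎

## Appendix B. Proof of Theorem 2

Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $I$. Use the prior
$$
\theta=\theta^\star+\sum_j\sqrt{M/(n\lambda_j)}\;V_je_j, \tag{5}
$$
where the $V_j$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. It is supported in the stated ball, and its Fisher information in direction $e_j$ is $\pi^2n\lambda_j/M$.

By Jensen's inequality, $dP_\theta/dP\le e^{\langle\theta-\theta^\star,s-m\rangle}$. By Hoeffding's lemma, the prior mean of the right side at $x$ is at most $e^{M\mathsf k(x,x)/(2n)}$. Since $e_j^\top I(\theta)e_j\le P_\theta\langle e_j,s-m\rangle^2$, the prior mean of $e_j^\top I(\theta)e_j$ is at most $e^{M\beta/(2n)}\lambda_j$.

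The van Trees inequality [10] bounds the quadratic Bayes risk for a scalar parameter from below by the reciprocal of the mean sample information plus the prior information. Apply it in direction $e_j$, conditionally on the other $V_i$, and average using convexity of $1/x$. The Bayes risk in that direction is at least
$$
\frac1{n\lambda_j\,(e^{M\beta/(2n)}+\pi^2/M)} .
$$
Summing over $j$ proves the theorem. ∎

## Appendix C. Auxiliary results and proof of Proposition 1

From now on, $\theta^\star=\theta^0+f^\star\in\Theta$. The constants in this appendix depend on $H$ and $b$, but not on $\alpha$ once it is small. We choose $K_0$ after $\alpha$, so that all terms $e^{-cK}$ below are at most $\alpha^4$.

### C.1. Polynomials on the cube

For a tensor $w$ of order $k$ over $\mathbb C^K$, we use the following notation:

- $\|w\|_2$ is the Euclidean norm of its entries.
- $\|w\|_\star=\max_{i_1}\sum_{i_2,\dots,i_k}|w_{i_1\dots i_k}|$.
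- $\|w\|_\wedge$ is the infimum of $\sum_l|a_l|$ over representations $w=\sum_la_l\,u_{l1}\otimes\dots\otimes u_{lk}$ with $\|u_{lj}\|_\infty\le1$. This norm is submultiplicative under tensor products.
- $w^\circ$ is $w$ with all entries having a repeated index set to zero.

For $\phi$ analytic near $0\in\mathbb C^K$, let $\mathcal J\phi=(\partial_S\phi(0))_{S\in\mathcal S}$. The next lemma collects standard facts; see [8] for sharper bounds of this type.

**Lemma 1.**

(a) *$\|w\|_\wedge\le\|w\|_\star$ and $\|w^\circ\|_\wedge\le2^{k^2}\|w\|_\wedge$.*

(b) *Let $F$ be a vector-valued polynomial of degree at most $H$ with $\|F\|_2\le1$ on $[0,1]^K$. For $\|z\|_\infty\le1$, we have $\|\langle\nabla^kF(z),w\rangle\|_2\le C\|w\|_\wedge$ and $\|\nabla^kF(z)\|_2\le C$.*

(c) *$\|f\|_2\le C\|f\|_{\rm lip}$ and $\|f\|_{\rm lip}\le C\|f\|_{\sup}$. On the cube, $|f(x)-f(y)|\le\sqrt K\|f\|_{\rm lip}$.*

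(d) *If the first $H$ derivatives of $\sigma\mapsto\phi(\sigma h)$ at $0$ are bounded by $1$ for all $h\in[0,1]^K$, then $\|\mathcal J\phi\|_{\sup}\le C$.*

*Proof.* (a) Let $\varepsilon_2,\dots,\varepsilon_k$ be independent random sign vectors, and let $u$ be the contraction of $w$ with them. Then $\|u\|_\infty\le\|w\|_\star$ and $w=\mathbb E[u\otimes\varepsilon_2\otimes\dots\otimes\varepsilon_k]$. Entrywise multiplication by $1\{i_j=i_l\}=\mathbb E[\varepsilon_{i_j}\varepsilon_{i_l}]$ does not increase $\|\cdot\|_\wedge$. Multiplying by $\prod_{j<l}(1-1\{i_j=i_l\})$ gives the second bound.

(b) Interpolation of $\sigma\mapsto F(\sigma u)$ on $[0,1]$ bounds the homogeneous parts $F_j$ on $[0,1]^K$. The polarization identity
$$
\langle\nabla^jF(0),u_1\otimes\dots\otimes u_j\rangle=\sum_{U\subseteq\{1,\dots,j\}}(-1)^{j-|U|}F_j\Big(\sum_{l\in U}u_l\Big)
$$
bounds the left side for $u_l\in[0,1]^K$, and hence, by multilinearity, for all complex $\|u_l\|_\infty\le1$. Taylor expansion of $\nabla^kF$ at $0$ gives the first claim. For the second, take $w$ to be a product of independent sign vectors and average the square.

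(c) The norm of a multi-affine map is maximized over $[0,1]^K$ at a vertex. Apply (b) to $\nabla f$ and to $f$, and integrate $\nabla f$ along segments.

(d) Apply (b) to the Taylor polynomial of $\phi-\phi(0)$ of degree $H$, with $w=(y^{\otimes k})^\circ$ and $y\in\{0,1\}^K$. ∎

### C.2. Cumulants and moments

Let $\nu(x)\propto e^{\theta^0(x)}$ on the whole cube $\{0,1\}^K$, and define
$$
\Lambda(z)=\log\sum_x\nu(x)e^{\langle z,x\rangle},\qquad E_z\phi=\sum_x\nu(x)e^{\langle z,x\rangle-\Lambda(z)}\phi(x).
$$
All one-coordinate conditional probabilities of $\nu$ lie in $[c,1-c]$, so $\nu(0)\le e^{-cK}$. Let $\varsigma$ be the logistic function. Let $\Lambda_0$ be the analogue of $\Lambda$ for independent coordinates with means $q_i=\varsigma(\theta^0_{\{i\}})$.

**Lemma 2.** *There is $\rho>0$, depending only on $b$, such that $\Lambda$ is holomorphic on $\|z\|_\infty<2\rho$. For $\|z\|_\infty\le\rho$,*
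$$
\|\nabla^k\Lambda(z)\|_\star\le C^kk!\quad(k\ge1),\qquad\|\nabla^k(\Lambda-\Lambda_0)(0)\|_\star\le C\alpha\quad(1\le k\le2H),
$$
*and $\|E_zF\|_2\le C$ for every $F$ as in Lemma 1(b).*

*Proof.* We use correlation equations in the manner of [9]. Since $|\varsigma|\le1$ on the strip $|\operatorname{Im}z|\le1$, its Taylor coefficients at real points are bounded by $1$. Choose $\rho<1/3$ with $\varsigma(b)+\sum_{j\ge1}(3\rho)^j<1$, and let $\alpha\le\rho$.

For a power series $\phi=\sum_{\mathbf a}\phi_{\mathbf a}z^{\mathbf a}$, the seminorm $|\phi|_d=\sum_{|\mathbf a|\le d}|\phi_{\mathbf a}|(2\rho)^{|\mathbf a|}$ is submultiplicative. For any set $T$ of layers, put $m_T(z)=E_zx^T$. For $i\in T$, conditioning on the other coordinates gives, near $z=0$,
$$
m_T(z)=E_z\big[x^{T\setminus i}\,\varsigma(\theta^0_{\{i\}}+z_i+U_i(x))\big],\qquad U_i(x)=\sum_{S\ni i,\,|S|\ge2}\theta^0_Sx^{S\setminus i}.
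$$
Expand in powers of $z_i+U_i(x)$ and use $x_j^2=x_j$. This yields
$$
|m_T|_d\le\Big(\varsigma(b)+\sum_{j\ge1}(2\rho+\alpha)^j\Big)\max_{T'}|m_{T'}|_d .
$$
The factor is below $1$, so the finite maximum is attained at $T'=\emptyset$ and equals $1$. The terms of the expansion that contain $U_i$ give
$$
|m_{\{i\}}-\partial_i\Lambda_0|_d\le\sum_{j\ge1}\big((2\rho+\alpha)^j-(2\rho)^j\big)\le C\alpha .
$$
Since $m_{\{i\}}=\partial_i\Lambda$, letting $d\to\infty$ proves holomorphy, the second bound, and $\|\nabla^{k+1}\Lambda(0)\|_\star\le k!(2\rho)^{-k}$. For $\|z\|_\infty\le\rho$, it follows that
$$
\|\nabla^{k+1}\Lambda(z)\|_\star\le\sum_{j\ge0}\frac{\rho^j}{j!}\frac{(k+j)!}{(2\rho)^{k+j}}=2\,k!\,\rho^{-k}.
$$

Finally, the moment–cumulant formula and Lemma 1(a) give $\|E_zx^{\otimes k}\|_\wedge\le C$ for $k\le H$. Expand $F$ at $0$ and apply Lemma 1(b). ∎

For a set or tuple $S$ of indices, define the Appell polynomial
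$$
A^z_S(x)=\partial_S\big|_{h=0}\;e^{\langle h,x\rangle-\Lambda(z+h)+\Lambda(z)} .
$$
Let $W_zf=(E_z\partial_Sf)_{S\in\mathcal S}$. We omit $z$ when $z=0$. Leibniz's rule gives $x^T=\sum_{S\subseteq T}A^z_S(x)\,E_zx^{T\setminus S}$, and therefore
$$
f-E_zf=\sum_{S\in\mathcal S}(W_zf)_SA^z_S. \tag{6}
$$
Put $\Gamma=(E_0A_SA_T)_{S,T\in\mathcal S}$ and $G=\Gamma W$. Then $\mathcal J(h\mapsto E_hf)=Gf$, and $\operatorname{Var}_\nu f=(Wf)^\top\Gamma Wf$ for real $f$.

**Lemma 3.** *Let $f\in\mathbb C^p$ and $\|z\|_\infty\le\rho$.*

(a) *$|E_z(f-E_zf)^r|\le(Cr)^{2Hr}\|W_zf\|_2^r$ for integers $r\ge2$, and $\|W_zf\|_2\le C\|f\|_{\rm lip}$.*

(b) *$\|f\|_{\rm lip}\le CK^{(H-1)/2}\|Wf\|_2$.*

(c) *The eigenvalues of $\Gamma$ lie in $[c,C]$.*

(d) *$\|G^{-1}f\|_{\sup}\le C\|f\|_{\sup}$.*

*Proof.* (a) Arrange index tuples $\mathbf i_1,\dots,\mathbf i_r$ in rows. The diagram formula [11] states that
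$$
E_z\prod_lA^z_{\mathbf i_l}=\sum_{\mathcal P}\prod_{B\in\mathcal P}\partial_{\mathbf i_B}\Lambda(z), \tag{7}
$$
where $\mathcal P$ ranges over the partitions of all positions in which every block meets at least two rows. It follows by differentiating the expectation of the product of the generating functions.

Fix $\mathcal P$. For tensors $u_l$ on the rows and symmetric tensors $w_B$ on the blocks, we claim that
$$
\sum_{\mathbf i}\prod_l|u_l(\mathbf i_l)|\prod_B|w_B(\mathbf i_B)|\le\prod_l\|u_l\|_2\prod_B\|w_B\|_\star. \tag{8}
$$
Sum first over the indices of one block $B$. Apply Cauchy–Schwarz with weights $|w_B|$ to two rows meeting $B$, and bound the other rows meeting $B$ by their maxima. This costs $\|w_B\|_\star$ and replaces each such $u_l$ by its Euclidean norm over the positions in $B$, which preserves $\|u_l\|_2$. Induction on the number of blocks proves (8).

Now expand the $r$th power of (6), using $\sum_{|S|=k}u_SA_S^z=\sum_{\mathbf i}\partial_{\mathbf i}u(0)A^z_{\mathbf i}/k!$. There are at most $H^r$ choices of degrees and at most $(Hr)^{Hr}$ partitions for each. By Lemma 2, each product of cumulant norms is at most $C^{Hr}(Hr)!$. This proves the first bound.

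For the second, Lemma 1(b) bounds $F=(\partial_Sf)_{S\in\mathcal S}$ by $C\|f\|_{\rm lip}$ on $[0,1]^K$, and Lemma 2 applies.

(b) For $y$ in the cube and $k\le H$, the order-$k$ tensor $(A_{\mathbf i}(y))_{\mathbf i}$ is a sum over partitions of tensor products of $y-\nabla\Lambda(0)$ and $-\nabla^j\Lambda(0)$, $j\ge2$. Hence
$$
\|(A_{\mathbf i}(y))_{\mathbf i}\|_\wedge\le C, \tag{9}
$$
and in particular $|A_T(y)|\le C$. Apply Cauchy–Schwarz to $\partial_if(y)=\sum_{T\not\ni i,\,|T|<H}(Wf)_{T\cup i}A_T(y)$, and sum the squares over $i$.

(c) Let $\Gamma_0$ be the analogue of $\Gamma$ for $\Lambda_0$. It is diagonal, with entries $\prod_{i\in S}q_i(1-q_i)\in[c,1]$. Use (7) with $r=2$, and replace $\Lambda$ by $\Lambda_0$ one block at a time. By (8) and Lemma 2, $\Gamma-\Gamma_0$ has spectral norm at most $C\alpha$.

(d) The same telescoping writes $((\Gamma-\Gamma_0)u)(y)$ as a bounded combination of terms
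$$
\sum_{\mathbf i,\mathbf l}(y^{\otimes j})^\circ_{\mathbf i}\;\partial_{\mathbf l}u(0)\prod_Bw_B,\qquad\prod_B\|w_B\|_\star\le C\alpha .
$$
By Lemma 1(a), it suffices to treat a product of vectors bounded by $1$ in place of $(y^{\otimes j})^\circ$. Every block contains a position of $\mathbf l$. Summing over $\mathbf i$ therefore turns each $w_B$ into a tensor on its $\mathbf l$-positions without increasing $\|\cdot\|_\star$. Lemma 1(a,b) now gives
$$
\|(\Gamma-\Gamma_0)u\|_{\sup}\le C\alpha\|u\|_{\sup}.
$$
The map $\Gamma_0^{-1}$ rescales the variables by bounded factors, so it is bounded for $\|\cdot\|_{\sup}$ by Lemma 1(b). For small $\alpha$, a Neumann series bounds $\Gamma^{-1}$.

Finally, $f(y)=\sum_S(Wf)_S(A_S(y)-A_S(0))$. Thus (9) and Lemma 1(b) give $\|f\|_{\sup}\le C\|Wf\|_{\sup}$. ∎

**Lemma 4.** *Let $f\ne0$ be real and $\bar f=f-Pf$.*

(a) *For real $z$, $E_z\exp(|f-E_zf|/\|f\|_{\rm lip})\le C$.*

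(b) *$P\bar f^2\asymp\|Wf\|_2^2$, $\ P\bar f^4\le C(P\bar f^2)^2$, and $P\exp(|\bar f|/(2\|f\|_{\rm lip}))\le C$.*

*Proof.* (a) Theorem 2 of [2] concerns a law on $\{\pm1\}^K$ whose multilinear log-density has Hessian of spectral norm at most $a$ at every vertex. If $a$ is below an absolute constant, its Glauber dynamics has spectral gap at least $1/((1+Ca)K)$.

Here $a\le H\alpha$. Hence $\operatorname{Var}_z\phi\le E_z\sum_i(\Delta_i\phi)^2$, where $\Delta_i\phi$ is the change under flipping coordinate $i$. Following [1], normalize $\|f\|_{\rm lip}=1$ and put $\varphi(\sigma)=E_ze^{\sigma(f-E_zf)}$. Taking $\phi=e^{\sigma f/2}$ with $|\sigma|\le1$ gives
$$
\varphi(\sigma)\le(1-e\sigma^2/4)^{-1}\varphi(\sigma/2)^2 .
$$
Iteration yields $\varphi(\pm1)\le\prod_{j\ge0}(1-e\,4^{-j-1})^{-2^j}<\infty$.

(b) The density $dP/d\nu$ is proportional to $e^{f^\star-E_0f^\star}1\{x\ne0\}$. By (a), $\|e^{f^\star-E_0f^\star}-1\|_{L^4(\nu)}\le C\alpha$. Since $\nu(0)\le\alpha^4$, it follows that $\|dP/d\nu-1\|_{L^2(\nu)}\le C\alpha$. Therefore
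$$
|P\phi-E_0\phi|\le C\alpha(E_0\phi^2)^{1/2}.
$$
Apply this to the first, second and fourth powers of $f-E_0f$, using Lemma 3(a,c), to get the first two claims. Apply it to $\exp(|f-E_0f|/(2\|f\|_{\rm lip}))$, using (a) and $|Pf-E_0f|\le C\|f\|_{\rm lip}$, to get the third. ∎

### C.3. Proof of Proposition 1

By Lemma 4(b), $cW^\top W\preceq I\preceq CW^\top W$. The $(S,T)$ entries of $W$ and $W^{-1}$ vanish unless $S\subseteq T$. In that case they are, respectively,
$$
E_0x^{T\setminus S}\qquad\text{and}\qquad A_{T\setminus S}(0)=\prod_{i\in T\setminus S}(-q_i)+O(\alpha).
$$
Both have modulus in $[c,C]$. Hence $(I^{-1})_{SS}\asymp K^{H-|S|}$, which gives the claims on the trace and on $\lambda_{\min}$. Row $\{1\}$ of $W$ has squared norm at least $cK^{H-1}$, which gives the claim on $\lambda_{\max}$.

Lemmas 3(b) and 4(b) give
$$
\|f\|_{\rm lip}^2\le CK^{H-1}f^\top If. \tag{10}
$$
With Lemma 1(c), we obtain $\mathsf k(x,x)=\sup_f(f(x)-Pf)^2/f^\top If\le CK^H$. ∎

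## Appendix D. Proof of Theorem 3

We solve the likelihood equation in terms of the joint cumulants of distinct layers,
$$
\Psi(\theta)=\mathcal J\big(h\mapsto\log P_\theta e^{\langle h,x\rangle}\big).
$$
The key point is that the nonlinear part of $\Psi$ is small in $\|\cdot\|_{\sup}$ when the perturbation is small only in $\|\cdot\|_{\rm lip}$.

**Lemma 5.** *There are $\rho_1\in(0,1)$ and $C$, independent of $\alpha$, and a holomorphic map $R$ on $\{f\in\mathbb C^p:\|f\|_{\rm lip}<\rho_1\}$ such that*
$$
\|R(f)\|_{\sup}\le C(\|f\|_{\rm lip}^2+e^{-cK}),
$$
*and $\Psi(\theta^0+f)=\mathcal J\Lambda+Gf+R(f)$ for real $f$ in this set.*

*Proof.* Put $\psi_f(h)=E_h[e^{f-E_hf}1\{x\ne0\}]$. Up to a constant in $h$,
$$
\log P_{\theta^0+f}e^{\langle h,x\rangle}=\Lambda(h)+E_hf+\log\psi_f(h).
$$
So we take $R(f)=\mathcal J\log\psi_f$.

Fix $h\in[0,1]^K$, and write $L=\|f\|_{\rm lip}$ and $M_r(\sigma)=E_{\sigma h}(f-E_{\sigma h}f)^r$. Since $f(0)=0$,
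$$
\psi_f(\sigma h)=1+\sum_{r\ge2}\frac{M_r(\sigma)}{r!}-\nu(0)e^{-\Lambda(\sigma h)-E_{\sigma h}f}. \tag{11}
$$
The series converges uniformly on $|\sigma|\le\rho$, because the cube is finite.

We bound derivatives of $M_r$ by combining a good real bound with a crude complex one. On $[-\rho,\rho]$, Lemma 4(a), applied to the real and imaginary parts of $f$, gives $|M_r|\le a_r:=r!\,(CL)^r$. On the disc $|\sigma|\le\rho$, Lemma 3(a) gives $|M_r|\le2^da_r$ for some integer $d$ with $H\le d\le Cr^2$.

By Cauchy's estimates, the Taylor polynomial of $M_r$ of degree $d$ is within $a_r$ of $M_r$ on $[-\rho/2,\rho/2]$. It is therefore bounded by $2a_r$ there. Markov's inequality for polynomials, applied $k$ times, gives
$$
|M_r^{(k)}(0)|\le2a_r(2d^2/\rho)^k\le Cr^{4H}r!\,(CL)^r,\qquad0\le k\le H .
$$
For $L<\rho_1$ small, the series in (11) and its first $H$ derivatives at $0$ are thus at most $CL^2$ in modulus.

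Consider the last term of (11). By Lemmas 1(c) and 2, its exponent has modulus at most $CK$ on the disc and at most $\sqrt K$ at $0$. The term and its first $H$ derivatives at $0$ are therefore bounded by $CK^He^{\sqrt K}\nu(0)\le Ce^{-cK}$.

In particular $|\psi_f(0)-1|\le1/2$, so $R$ is holomorphic. The chain rule and Lemma 1(d) give the stated bound. ∎

Let $\alpha\le\rho_1/4$. Cauchy's estimates on discs of radius $\alpha$ and $\rho_1/2$ give
$$
\|R'(f)u\|_{\sup}\le C\alpha\|u\|_{\rm lip}\qquad(\|f\|_{\rm lip}\le2\alpha), \tag{12}
$$
$$
\|R(f^\star+u)-R(f^\star)-R'(f^\star)u\|_{\sup}\le C\|u\|_{\rm lip}^2\qquad(\|u\|_{\rm lip}\le\alpha). \tag{13}
$$

**Step 1: the likelihood equation.** Compute with power series in $h$ modulo all $h_i^2$ and all monomials of degree above $H$. This does not affect $\mathcal J$, and it gives $e^{\langle h,x\rangle}=1+\sum_Sx^Sh^S$. Hence
$$
\Psi(\theta)=\Phi(m(\theta)),\qquad\text{where}\quad\Phi(\mu)=\mathcal J\log\Big(1+\sum_S\mu_Sh^S\Big).
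$$
The map $\Phi$ is injective, since exponentiation inverts it. Define
$$
\xi=\mathcal J\,\frac{\sum_S(\hat m_S-m_S)h^S}{1+\sum_Sm_Sh^S}=\Phi'(m)Ig=\Psi'(\theta^\star)g=Gg+R'(f^\star)g .
$$
Let $\xi_{[k]}$ be its homogeneous part of degree $k$, and let $\xi_<=\sum_{k<H}\xi_{[k]}$. The product of $\xi_{[H]}$ with any nonconstant monomial vanishes, so
$$
\Phi(\hat m)-\Phi(m)=\mathcal J\log(1+\xi)=\xi+\eta,\qquad\eta=\mathcal J[\log(1+\xi_<)-\xi_<].
$$
Consequently, for real $u$ with $\|u\|_{\rm lip}\le\alpha$, the point $\theta^\star+u$ is the MLE if and only if
$$
u=\mathcal T(u):=g+G^{-1}\big[\eta+R'(f^\star)g-R(f^\star+u)+R(f^\star)\big]. \tag{14}
$$

**Step 2: concentration.** Suppose $a\in\mathbb R^p$ satisfies
$$
a^\top I^{-1}a=\sup_f\frac{(a^\top f)^2}{f^\top If}\le CK^{H-1}. \tag{15}
$$
Let $\phi=I^{-1}a$, viewed as a polynomial, so that $a^\top g=n^{-1}\sum_j\bar\phi(X_j)$. Then $P\bar\phi^2\le CK^{H-1}$, and (10) gives $\|\phi\|_{\rm lip}\le CK^{H-1}$. For $|\sigma|\le cK^{1-H}$, Lemma 4(b) and Cauchy–Schwarz yield
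$$
Pe^{\sigma\bar\phi}\le1+\sigma^2P[\bar\phi^2e^{|\sigma\bar\phi|}]\le1+C\sigma^2K^{H-1}.
$$
Therefore, for $0<\zeta\le1$,
$$
\mathbb P(|a^\top g|>\zeta/2)\le2\exp(-cn\zeta^2/K^{H-1}).
$$

We apply this to two families of functionals, with $y\in\{0,1\}^K$.

- The first is $f\mapsto\langle v,\nabla f(y)\rangle$, where $v$ ranges over a $1/2$-net of the unit sphere with at most $5^K$ points. These satisfy (15) by (10).
- The second is $f\mapsto(Gf+R'(f^\star)f)_{[k]}(y)$ for $k<H$. By Lemma 3(c), the part coming from $Gf$ is at most $K^{k/2}\|Gf\|_2\le CK^{k/2}\|Wf\|_2$. The other part is at most $C\|f\|_{\rm lip}$, by (12) and Lemma 1(b). So (15) holds by Lemma 4(b) and (10).

There are at most $10^K+H2^K$ functionals in all. Take $\zeta=C_1\sqrt{(K+t)K^{H-1}/n}\asymp\sqrt{r_t}$ with $C_1$ large. With probability at least $1-e^{-t}$,
$$
\|g\|_{\rm lip}\le\zeta,\qquad\|\xi_{[k]}\|_{\sup}\le\zeta\quad(k<H).
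$$
On this event, $\xi_<(\sigma h)$ is a polynomial in $\sigma$ with no constant term and coefficients bounded by $\zeta$, for each $h\in[0,1]^K$. Lemma 1(d) then gives $\|\eta\|_{\sup}\le C\zeta^2$.

**Step 3: the fixed point.** By (12) and Lemmas 1(c) and 3(d), we can fix $\alpha$ so small that, whenever $\|f\|_{\rm lip}\le2\alpha$, the operator $G^{-1}R'(f)$ has norm at most $1/4$ for both $\|\cdot\|_{\rm lip}$ and $\|\cdot\|_{\sup}$.

If the constant $c$ in the theorem is small, then $3\zeta\le\alpha$ and
$$
\|\mathcal T(0)\|_{\rm lip}\le\tfrac54\zeta+C\zeta^2\le2\zeta .
$$
Thus $\mathcal T$ is a contraction of the real ball $\|u\|_{\rm lip}\le3\zeta$ into itself. By (14), its fixed point is $u=\hat\theta-\theta^\star$, and
$$
u-g=G^{-1}\Big[\eta-R'(f^\star)(u-g)-\big(R(f^\star+u)-R(f^\star)-R'(f^\star)u\big)\Big].
$$
Now (13) gives $\|u-g\|_{\sup}\le\frac14\|u-g\|_{\sup}+C\zeta^2$. The Euclidean bounds follow from Lemma 1(c). ∎

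## Appendix E. Proof of Corollary 2

Let $n/p\to\infty$.

**Upper bound.** Let $\Omega$ be the event of Theorem 3 for the largest admissible value $t_0=K(cn/p-1)$. Put $U=\|\hat\theta-\theta^\star-g\|_2$ on $\Omega$ and $U=0$ elsewhere. Then $\mathbb P(U>Cr_t)\le e^{-t}$ for every $t>0$, so $\mathbb EU^2\le C(p/n)^2$.

Projection on $\Theta$ does not increase the error, and $\Theta$ has squared diameter at most $CK$. Hence, uniformly in $\theta^\star\in\Theta$,
$$
\mathbb E\|\check\theta-\theta^\star\|_2^2\le(\sqrt\tau+Cp/n)^2+CKe^{-t_0}=(1+o(1))\tau .
$$

**Lower bound.** Fix $r\in(0,\alpha)$ and $M>0$. Let $\theta'=\theta^0+f$ attain $\bar\tau$, and put $u=-(r/\alpha)f$ and $\theta^\star=\theta'+u$. Then $\Theta$ contains the $\|\cdot\|_{\rm lip}$-ball of radius $r$ around $\theta^\star$.

With bars denoting centering under $P_{\theta'}$, Jensen's inequality, Cauchy–Schwarz and Lemma 4(b) at $\theta'$ give
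$$
\operatorname{Var}_{\theta^\star}\phi\le P_{\theta'}[\bar\phi^2e^{\bar u}]\le(1+Cr)\operatorname{Var}_{\theta'}\phi,\qquad\phi\in\mathbb R^p .
$$
Thus $\tau\ge\bar\tau/(1+Cr)$.

Use the prior (5). Hoeffding's inequality and (15), applied to the first family of functionals in Appendix D, show that its mass outside $\Theta$ is at most
$$
10^K\exp\big(-cr^2Kn/(Mp)\big)=o(1).
$$
Project any estimator on the Euclidean ball of radius $\sqrt{M\tau}$ around $\theta^\star$. On the support of the prior, this does not increase the squared error and bounds it by $4M\tau$. The Bayes bound of Appendix B, together with $\beta\le Cp$, gives
$$
\mathcal R\ge\frac{\tau}{1+o(1)+\pi^2/M}-o(\tau).
$$
Letting $M\to\infty$ and $r\to0$ proves $\mathcal R\ge(1-o(1))\bar\tau$.

This holds along every sequence with $K\ge K_0$ and $n/p\to\infty$. Hence $\mathcal R\ge cp/n$ whenever $n\ge Cp$. Since $\mathcal R$ is nonincreasing in $n$, it is bounded away from zero when $n/p$ is bounded. ∎
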